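# Limits of Two-Sided Rényi Sampling with Gradient Queries, from Poincaré to Log-Sobolev

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a target $\pi$ satisfies a Latała–Oleszkiewicz inequality of order $\alpha$ and that its potential has an $s$-Hölder gradient. A fixed number of steps of Langevin Monte Carlo (LMC) is then known to make the Rényi divergence $\mathcal R_q(\mu\|\pi)$ small. We show that when $\alpha<1+s$, this guarantee cannot be extended to include the reverse divergence $\mathcal R_q(\pi\|\mu)$. Every algorithm that makes a bounded number of gradient queries, and no function evaluations, has infinite worst-case two-sided error for every $q>1$. This already holds for symmetric log-concave targets on the line.

We then determine the lightest tail that the number of queries can have. For fixed problem parameters, it is $\exp(-\Theta(n^{\theta}))$ with $\theta=\alpha s/(1+s-\alpha)$. For log-concave targets with a known minimizer and first-moment bound, it is $\exp(-e^{\Theta(n)})$. The first tail is attained in every dimension by LMC with a random horizon and step size, started from a law whose density relative to $\pi$ is bounded. On the boundary $\alpha=1+s$, which includes the smooth log-Sobolev case, a fixed number of iterations from such a start suffices.

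## 1 Introduction

The standard way to sample from a density $\pi\propto\exp(-V)$ on $\mathbb R^d$ using only gradients is to discretize the Langevin diffusion

$$dz_t=-\nabla V(z_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$

Chewi, Erdogdu, Li, Shen and Zhang [CEL+21], building on [VW19], proved that the resulting algorithm, LMC, outputs a law $\mu$ with $\mathcal R_q(\mu\|\pi)\le\varepsilon$ after polynomially many steps. They assume a Hölder gradient, a suitable initialization, and a functional inequality anywhere between Poincaré and log-Sobolev. They name differential privacy as one use of such bounds. We ask whether their guarantees extend to the form that this use requires.

**The reverse divergence.** Let $V$ and $V'$ be the potentials of two neighboring datasets. The usual privacy argument compares the two output laws through the chain $\mu_V,\pi_V,\pi_{V'},\mu_{V'}$. The last link is the *reverse* divergence $\mathcal R_q(\pi_{V'}\|\mu_{V'})$. For this reason, Ganesh and Talwar [GT20] bounded both directions for strongly convex and smooth potentials. The bounds of [CEL+21] cover only the forward direction.

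LMC with deterministic step sizes and a Gaussian start has sub-Gaussian iterates. Its reverse divergence is therefore infinite whenever $\pi$ is not sub-Gaussian. One might hope to repair this with a heavier-tailed initialization or a different algorithm. We show that for $\alpha<1+s$, no such repair works within a fixed budget of gradient queries.

**Earlier lower bounds.** Query lower bounds for sampling have mostly been proved in total variation; see [CdDP+23, ZS26]. In that metric, a deterministic and subpolynomial number of gradients suffices for well-conditioned log-Sobolev targets [GYH+26]. The same paper rules out a uniform budget under a Poincaré inequality when the mass can lie arbitrarily far from the starting point. Our hard targets have a known mode and mean, so the obstruction here is of a different kind. The bounds of [MFH+23] concern the dependence of LMC on its initialization.

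The closest precursor we know is an observation in [GT20, Section 5]. For any fixed initial law, some strongly log-concave target makes one of the two divergences infinite at large orders. There the defect disappears after running the dynamics for a finite time. Here it persists for every order and every finite number of adaptive queries.

### 1.1 Contributions

**An impossibility theorem.** Let $1\le\alpha<1+s$ and $q>1$. No algorithm with a bounded number of gradient queries has bounded two-sided error on a class of one-dimensional convex potentials with bounded constants (Corollary 3). This covers the log-concave setting of [CEL+21, Theorem 6] and every non-boundary pair $(\alpha,s)$ in [CEL+21, Theorem 7].

**The optimal tail of the query count.** Theorem 2 shows that the number of queries must exceed $n$ with probability at least $\exp(-Cn^\theta)$, where

$$\theta:=\frac{\alpha s}{1+s-\alpha}\ge1. \tag{1.2}$$

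For convex potentials the bound is $\exp(-e^{Cn})$. Theorems 5 and 6 match both bounds up to the constant $C$.

**Two-sided guarantees for LMC.** The algorithm attaining the exponent $\theta$ is LMC itself, with its parameters rescaled on an event of very small probability. From an initialization with $\mathcal R_\infty=\widetilde O(d)$, its expected cost has the same dependence on $d$ and $\varepsilon$ as the one-sided bound of [CEL+21, Theorem 7]. We do not claim that this dependence is optimal. Faster samplers are known for the forward direction [CCRZ26].

| Assumption | Fixed budget? | Optimal $\mathbb P(Q>n)$ | Source |
|---|---|---|---|
| Strongly convex, $s=1$ | yes | eventually $0$ | [GT20] |
| Log-Sobolev, $s=1$ | yes | eventually $0$ | Theorem 4 |
| LOI, $\alpha=1+s<2$ | yes | eventually $0$ | Theorem 5 |
| LOI, $\alpha<1+s$ | **no** | $\exp(-\Theta(n^\theta))$ | Theorems 2 and 5 |
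| LOI and convex, $\alpha<1+s$ | **no** | $\exp(-e^{\Theta(n)})$ | Theorems 2 and 6 |

*Table 1. Two-sided Rényi sampling with $Q$ gradient queries, for fixed problem parameters. LOI is the Latała–Oleszkiewicz inequality. The initialization assumptions are stated in the theorems.*

### 1.2 Notation and organization

We identify measures with their densities. We write $q':=q/(q-1)$, and $\|\cdot\|_p$ denotes the $L^p(\pi)$ norm. The notation $\widetilde O$ hides logarithmic factors.

Section 2 treats the diffusion, and Section 3 states the main results. Section 4 contains a discretization bound and examples. Section 5 outlines the ideas, and Section 6 gives the proofs.

## 2 Functional inequalities and two-sided convergence in continuous time

### 2.1 Rényi divergences

For $q>1$, set

$$\mathcal R_q(\mu\|\pi):=\frac1{q-1}\ln\int\mu^q\pi^{1-q},\qquad \overline{\mathcal R}_q(\mu,\pi):=\max\{\mathcal R_q(\mu\|\pi),\mathcal R_q(\pi\|\mu)\},$$

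with $\mathcal R_q(\mu\|\pi)=\infty$ unless $\mu\ll\pi$. These quantities increase with $q$ and satisfy the data processing inequality. Hölder's inequality gives, for every event $A$,

$$\mathcal R_q(\mu\|\pi)\ge q'\ln\mu(A)-\ln\pi(A). \tag{2.1}$$

For $q\ge2$, the Cauchy–Schwarz inequality gives the weak triangle inequality [Mir17]

$$\mathcal R_q(\mu\|\pi)\le\tfrac32\,\mathcal R_{2q}(\mu\|\nu)+\mathcal R_{2q}(\nu\|\pi). \tag{2.2}$$

### 2.2 Latała–Oleszkiewicz inequalities

We use the two assumptions of [CEL+21]. The first is that, for all smooth $f$,

$$\sup_{p\in(1,2)}\frac{\mathbb E_\pi f^2-(\mathbb E_\pi|f|^p)^{2/p}}{(2-p)^{2-2/\alpha}}\le C_{\mathsf{LOI}}\,\mathbb E_\pi\|\nabla f\|^2. \tag{LOI}$$

The order $\alpha=1$ is the Poincaré inequality, which is implied by every other order with the same constant. The order $\alpha=2$ is equivalent to the log-Sobolev inequality (LSI), $\operatorname{ent}_\pi(f^2)\le2C_{\mathsf{LSI}}\mathbb E_\pi\|\nabla f\|^2$ [LO00].

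The second assumption is that, for some $s\in(0,1]$,

$$\|\nabla V(x)-\nabla V(y)\|\le L\|x-y\|^s. \tag{Hölder}$$

The two assumptions together force $\alpha\le1+s$.

Under (Hölder), the diffusion (1.1) has a unique global weak solution and is reversible with respect to $\pi$. We write $P_t$ for its semigroup and $\pi_t$ for its law when started from $\mu_0$. We also write $u_t:=d\pi_t/d\pi=P_tu_0$.

For $\alpha<2$, set $\beta:=2/\alpha-1$ and

$$\tau(r,\varepsilon):=136\,C_{\mathsf{LOI}}\Bigl(\frac{r^\beta}{\beta}+\ln\frac2\varepsilon\Bigr).$$

Integrating [CEL+21, Theorem 2] at order two gives, for $r\ge1$ and $\varepsilon\le1$,

$$\mathcal R_2(\mu_0\|\pi)\le r,\quad t\ge\tau(r,\varepsilon)\quad\Longrightarrow\quad\|u_t-1\|_2^2\le\varepsilon. \tag{2.3}$$

Reversibility turns this into a pointwise estimate outside an exponentially small set.

**Proposition 1.** *Assume (Hölder), (LOI) with $\alpha<2$, and $\mu_0\le e^R\pi$. If $r\ge\max\{R,1\}$, $\varepsilon\le1$ and $T\ge2\tau(r,\varepsilon)$, then*

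$$\pi\{|u_T-1|>\varepsilon\}\le2e^{-r}.$$

## 3 Main results on two-sided sampling

A *gradient algorithm* has a random seed that is independent of $V$. It adaptively chooses points at which to evaluate $\nabla V$, stops after an almost surely finite number $Q$ of queries, and returns a point with law $\mu_V$. Its rules are measurable and may depend on all parameters of the class of targets. Computation is unrestricted.

The main example is LMC with step size $h$,

$$x_{(k+1)h}=x_{kh}-h\nabla V(x_{kh})+\sqrt{2h}\,\xi_k,$$

where the $\xi_k$ are independent standard Gaussians. We write $\mu_{kh}$ for the law of $x_{kh}$.

### 3.1 Lower bounds for all gradient algorithms

Let $\mathcal V(\alpha,s,K)$ be the class of even $C^1$ potentials on $\mathbb R$ that are minimized at $0$, satisfy (Hölder) with $L=4$, and satisfy (LOI) of order $\alpha$ with constant $K$. Let $\mathcal V_{\rm cvx}(\alpha,s,K)$ be its convex members. We call an algorithm *$q$-bounded* on a class if $\sup_V\overline{\mathcal R}_q(\mu_V,\pi_V)<\infty$ over that class.

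**Theorem 2.** *Let $s\in(0,1]$, $1\le\alpha<1+s$ and $q>1$. There are constants $K_0=K_0(\alpha)$, $K_1=K_1(\alpha,q)$ and $C=C(\alpha,s,q)$ for which the following holds.*

1. *Every gradient algorithm that is $q$-bounded on $\mathcal V_{\rm cvx}(\alpha,s,K_0)$ satisfies, for all sufficiently large $n$,*
$$\sup_{V\in\mathcal V_{\rm cvx}(\alpha,s,K_0)}\mathbb P_V(Q>n)\ge\exp(-e^{Cn}).$$
2. *Every gradient algorithm that is $q$-bounded on $\mathcal V(\alpha,s,K_1)$ satisfies, for all sufficiently large $n$,*
$$\sup_{V\in\mathcal V(\alpha,s,K_1)}\mathbb P_V(Q>n)\ge\exp(-Cn^\theta).$$

Both lower bounds are positive, so we obtain the following.

**Corollary 3.** *Let $1\le\alpha<1+s$. If a gradient algorithm makes a bounded number of queries, then for every $q>1$,*

$$\sup_{V\in\mathcal V_{\rm cvx}(\alpha,s,K_0)}\overline{\mathcal R}_q(\mu_V,\pi_V)=\infty .$$

The corollary applies to LMC with any fixed number of iterations, any rule for the step sizes, and any initialization that depends only on the class. It applies equally to the unadjusted underdamped and Hamiltonian algorithms.

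**Remark.** The same conclusions hold in dimension $d$, with $L=4d^{(1-s)/2}$. Add to $V(x_1)$ a known member of $\mathcal V_{\rm cvx}(\alpha,s,K_0)$ in each other coordinate. Then (LOI) tensorizes [LO00], and projecting onto $x_1$ decreases both divergences.

### 3.2 Log-Sobolev inequality or two-sided initialization

In Theorems 4 and 5 we assume (Hölder) and

$$q\ge2,\qquad\varepsilon\in(0,\tfrac12],\qquad\mu_0\le e^R\pi,\qquad L,\ R,\ C_{\mathsf{LOI}},\ C_{\mathsf{LSI}}\ge1.$$

If $\nabla V(0)=0$ and $\mathfrak m\ge\int\|x\|\,d\pi$, then by [CEL+21, Appendix A] the Gaussian $\mu_0=\mathcal N(0,(2L)^{-1}I)$ satisfies $\mu_0\le e^R\pi$ for

$$R\ge2+L+V(0)-\min V+\tfrac d2\ln(4\mathfrak m^2L). \tag{3.1}$$

Given a horizon $T\ge1$, we choose the parameters of LMC as

$$\ell:=\Bigl(\frac{\varepsilon}{36qL^2T}\Bigr)^{1/(2s)},\qquad N:=\Bigl\lceil\frac{2(d+\sqrt R)\,T}{\ell^2}\Bigr\rceil,\qquad h:=\frac TN. \tag{3.2}$$

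For $\alpha<2$, we also set

$$b:=R+1+\ln(1/\varepsilon),\qquad r:=12qb,\qquad T_*:=2\tau(r,\varepsilon).$$

**Theorem 4.** *LMC with parameters (3.2) satisfies $\overline{\mathcal R}_q(\mu_{Nh},\pi)\le6\varepsilon$ in each of the following cases.*

1. *$\pi$ satisfies an LSI, $s=1$, and $T=C_{\mathsf{LSI}}\ln(4qR/\varepsilon)$.*
2. *$\pi$ satisfies (LOI) with $\alpha<2$, $T=T_*$, and also $\mathcal R_{4q}(\pi\|\mu_0)\le R$.*

When $R=\widetilde O(d)$, the first case costs $\widetilde O(dqC_{\mathsf{LSI}}^2L^2/\varepsilon)$ iterations. This is the rate of [CEL+21, Theorem 4], now in both directions. The second case shows that the obstruction in Corollary 3 lies entirely in producing a two-sided initialization.

### 3.3 Latała–Oleszkiewicz inequality and gradient Hölder case

Let $\gamma:=(\alpha-1)(1-s)/(\alpha s)$, and interpret $1/\theta$ as $0$ when $\alpha=1+s$. Direct calculation gives

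$$\gamma=\frac{(1-\beta)(1-s)}{2s},\qquad\gamma+\frac1\theta=\beta. \tag{3.3}$$

**Randomized LMC.** Take $(h,N)$ from (3.2) with $T=T_*$.

1. Draw $J\ge0$ with $\mathbb P(J=j)=w_j:=\exp(-b2^j)$ for $j\ge1$. The remaining probability $w_0$ goes to $J=0$.
2. Run LMC from $\mu_0$ with step size $2^{\gamma J}h$ for $Q=\lceil2^{J/\theta}N\rceil$ iterations.

**Theorem 5.** *Assume (LOI) with $\alpha<2$. The output law $\mu$ of randomized LMC satisfies $\overline{\mathcal R}_q(\mu,\pi)\le12\varepsilon$. If $\alpha=1+s$, then $Q=N$. If $\alpha<1+s$, then*

$$\mathbb P(Q>2tN)\le2\exp(-b\,t^\theta)\qquad\text{for all }t\ge1.$$

In particular $\mathbb EQ=O(N)$. When $R=\widetilde O(d)$ and $q,L,C_{\mathsf{LOI}},\alpha,s$ are fixed,

$$N=\widetilde O\bigl(d^{(2/\alpha)(1+1/s)-1/s}/\varepsilon^{1/s}\bigr).$$

On $\mathcal V(\alpha,s,K)$, evenness and the Poincaré inequality give $\int|x|\,d\pi\le\sqrt K$. One value of $R$ in (3.1) therefore serves the whole class, and the exponent $\theta$ in Theorem 2 is exact.

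### 3.4 Log-concave case

For convex potentials, a two-sided initialization can be generated with a much lighter tail.

**Theorem 6.** *Let $V$ be convex, minimized at $0$, and satisfy (Hölder) with $L\ge1$. Let $\mathfrak m\ge1$ be a known upper bound on $\int\|x\|\,d\pi$, and let $q\ge2$. There is a gradient algorithm whose output law $\mu_0$ satisfies*

$$\mu_0\le e^R\pi,\qquad\mathcal R_{4q}(\pi\|\mu_0)\le R,\qquad R=O\bigl(L+d\ln(2d\mathfrak m)\bigr).$$

*For a universal constant $C$ and all $t\ge0$, its query count satisfies*

$$\mathbb P\bigl(Q>Cq\,\{\ln(2Ld\mathfrak m)+t\}\bigr)\le\exp(-e^t).$$

Following this algorithm by the $N$ steps of Theorem 4(2) gives two-sided error $6\varepsilon$. The total query count has tail at most $\exp(-e^{cn})$ for large $n$, which matches Theorem 2(1).

## 4 Applications

### 4.1 Two-sided error of the Euler–Maruyama scheme

The upper bounds use the following estimate, which needs no functional inequality.

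**Proposition 7.** *Assume (Hölder) and $\mu_0\le e^R\pi$. Let $p\ge2$ and $T=Nh$. Suppose that $\ell>0$ satisfies*

$$\ell^2\ge dh+h^2R/T,\qquad3pLh\le\ell^{1-s}. \tag{4.1}$$

*Then LMC and the diffusion, both started from $\mu_0$, satisfy*

$$\overline{\mathcal R}_p(\mu_T,\pi_T)\le9pL^2\ell^{2s}T.$$

Unlike the condition in [CEL+21, Theorem 9], condition (4.1) does not tighten as $T$ grows. For $s<1$ it also permits arbitrarily large steps. Theorem 5 relies on both features.

### 4.2 Examples

**Example 8 (Lipschitz gradient).** For $s=1$ we have $\gamma=0$, so only the horizon is random. The optimal exponent $\theta=\alpha/(2-\alpha)$ is the reciprocal of the exponent $2/\alpha-1$ that governs burn-in in [CEL+21]. Under a Poincaré inequality alone, the query count must have at least an exponential tail.

**Example 9 (boundary case).** The potential $V(x)=\|x\|^\alpha$ with $\alpha\in(1,2)$ satisfies both assumptions with $s=\alpha-1$. From a Gaussian start, every deterministic step-size schedule has infinite reverse divergence. Theorem 5 achieves two-sided accuracy with a fixed number of iterations by randomizing only the step size.

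## 5 Technical overview

### 5.1 Hiding energy between the queries

A finite reverse divergence forces the algorithm to output far into the tail with roughly the right probability. A finite forward divergence forbids it from doing so much too often. The algorithm must therefore know $V(x)-V(0)$ up to a constant factor at arbitrarily distant points $x$.

With $n$ gradient queries, this integral is uncertain by about $|x|^{1+s}/n^s$. When $\alpha<1+s$, that uncertainty eventually exceeds $V(x)\approx|x|^\alpha$. Balancing the two quantities gives the exponent $\theta$. Hiding bumps between the nodes is the classical method for quadrature lower bounds [Bak59, Nov88].

Convexity forbids such bumps. It is also not enough to hide a single kink, because the algorithm only needs to succeed with exponentially small probability and can afford to guess its location. Instead, we let the slope increase geometrically across geometrically shrinking intervals, each of which contributes the same energy. An unqueried interval then leaves the algorithm unsure whether the increase came early or late.

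### 5.2 Filling in the tail one scale at a time

By Proposition 1, the diffusion at time about $r^\beta$ is pointwise accurate outside a set of mass $e^{-r}$. On that scale we can afford a discretization error proportional to $r$, and a mixture weight that is exponentially small in $r/q$. Proposition 7 gives the largest step size compatible with this error. Mixing over dyadic values of $r$ covers the whole space.

The construction resembles defensive mixtures in importance sampling [Hes95] and randomized truncation [RG15]. Proposition 7 combines the Girsanov argument of [CEL+21] with the forward–backward decomposition of Lyons and Zheng [LZ88], which removes the drift from the increments of a stationary diffusion.

## 6 Proofs and further technical details

### 6.1 Proof of Proposition 1

Let $A$ be either $\{u_T>1+\varepsilon\}$ or $\{u_T<1-\varepsilon\}$, and suppose that $\pi(A)>e^{-r}$. Then $g:=\mathbf 1_A/\pi(A)$ satisfies $\mathcal R_2(g\pi\|\pi)\le r$. By the symmetry of $P_t$, the Cauchy–Schwarz inequality and (2.3),

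$$\varepsilon<\Bigl|\int(u_T-1)\,g\,d\pi\Bigr|=\Bigl|\int(P_{T/2}u_0-1)(P_{T/2}g-1)\,d\pi\Bigr|\le\varepsilon .$$

This is a contradiction, so each of the two sets has mass at most $e^{-r}$. ∎

### 6.2 Proof of Theorem 2

#### 6.2.1 The indistinguishability argument

**Lemma 10.** *Let $U$ be an even $C^1$ potential on $\mathbb R$. Let $J_0,\dots,J_{3n-1}$ be disjoint open subintervals of $(1,y)$. Let $\phi_i\ge0$ be continuous, vanish outside $J_i$, and satisfy $\int\phi_i\ge a$. For each $n$-element set $\sigma$ of indices, define*

$$U_\sigma(x):=U(x)+\sum_{i\in\sigma}\int_0^{|x|}\phi_i .$$

*Suppose that $U$ and all $U_\sigma$ have normalizing constants in $[1,4]$, and that a gradient algorithm has $\overline{\mathcal R}_q\le E$ on all of them. If $I\ge U(y+1)+1$, $U$ is nondecreasing on $[0,\infty)$, and*

$$na>(q')^2\,(I+n+2E+3), \tag{6.1}$$

*then $\mathbb P_U(Q>n)\ge\frac12\exp(-q'I-E)$.*

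**Proof.** Let $A:=\{|x|\ge y\}$ and write $\pi_U(A)=e^{-I_0}$. Since $\pi_U(A)\ge\frac12e^{-U(y+1)}$, we have $I_0\le I$. Applying (2.1) to the reverse divergence gives $\mu_U(A)\ge\exp(-q'I_0-E)$.

Suppose that the conclusion fails. Then, with probability at least $\frac12\exp(-q'I_0-E)$, the run on $U$ makes at most $n$ queries and outputs a point of $A$.

Draw $\sigma$ uniformly and independently of the seed. The absolute values of at most $n$ queries meet at most $n$ of the intervals. The set $\sigma$ avoids all of these with probability at least

$$\prod_{i=0}^{n-1}\frac{2n-i}{3n-i}\ge2^{-n}.$$

When it does, $U_\sigma'=U'$ at every query. By induction on the queries, the run on $U_\sigma$ with the same seed is then identical. Averaging over $\sigma$, we find one $\sigma$ with

$$\mu_{U_\sigma}(A)\ge2^{-n-1}\exp(-q'I_0-E).$$

On $A$ we have $U_\sigma\ge U+na$, so $\pi_{U_\sigma}(A)\le4\exp(-na-I_0)$. Applying (2.1) to the forward divergence gives

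$$E\ge na-\{(q')^2-1\}\,I_0-q'E-q'(n+1)\ln2-\ln4 .$$

This contradicts (6.1). ∎

Both constructions start from the same convex potential. For $x\ge0$, let

$$g_0(x):=\min\{x,x^{\alpha-1}\},\qquad V_0(\pm x):=\int_0^xg_0 .$$

Then $V_0(x)\le|x|^\alpha$ everywhere, and $V_0(x)\ge|x|^\alpha/2$ for $|x|\ge1$. The function $g_0$ is concave and nondecreasing, with $g_0(0)=0$ and $g_0(x)\le x^s$. It is therefore $s$-Hölder with constant $1$ on $[0,\infty)$.

We use the following elementary fact:

> $(*)$ If $f:[0,\infty)\to[0,H]$ is $(H/\delta)$-Lipschitz, then $f$ is $s$-Hölder with constant $H\delta^{-s}$.

If $H\delta^{-s}\le1$ and $f(0)=0$, then the even potential with slope $g_0+f$ satisfies (Hölder) with $L=4$. The LOI constants and the normalizing constants are controlled by Lemma 12 in the appendix.

Below, $E$ is the worst-case error of the algorithm on the relevant class, and $n$ is large.

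#### 6.2.2 Convex potentials

Set

$$M:=3n,\qquad\Lambda:=36(q')^2,\qquad u:=\Lambda^{2M/(1+s-\alpha)},\qquad H_i:=u^{\alpha-1}\Lambda^i .$$

Starting at the point $u$, place consecutive intervals $J_0,\dots,J_{M-1}$ with lengths $|J_i|=u\Lambda^{-i}$. Thus $H_i|J_i|=u^\alpha$. The last interval ends at a point $y\le3u$.

Define a continuous nondecreasing function $f$ as follows.

- On $[0,1]$, $f=0$.
- On $[1,u]$, $f$ rises linearly to $H_0$.
- On $J_i$, $f$ equals $H_i$ until the final stretch of length $|J_i|/\Lambda$. On that stretch it rises linearly to $H_{i+1}$.
- On $[y,\infty)$, $f=H_M$.

Let $U$ be the even potential with $U(0)=0$ and slope $g_0+f$.

To modify $J_i$, move the linear rise to the beginning of the interval. Let $\phi_i\ge0$ be the resulting change in slope. Then

$$\int\phi_i=(H_{i+1}-H_i)\,|J_i|\,(1-1/\Lambda)\ge\Lambda u^\alpha/4=:a .$$

All the modified slopes remain nondecreasing, so $U$ and every $U_\sigma$ are convex. Fact $(*)$ applies with $H=H_M$ and $\delta=u\Lambda^{-M}$, and

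$$H_M\delta^{-s}=u^{\alpha-1-s}\Lambda^{M(1+s)}\le1 .$$

By Lemma 12 with $W=0$, all these potentials belong to $\mathcal V_{\rm cvx}(\alpha,s,K_0)$.

It remains to bound $U(y+1)$. We have $V_0(y+1)\le16u^\alpha$. The integral of $f$ is at most $u^\alpha$ over $[0,u]$ and at most $2u^\alpha$ over each $J_i$. Over $[y,y+1]$ it equals $H_M\le\delta^s\le u^\alpha$. Hence

$$U(y+1)+1\le(6n+19)\,u^\alpha\le7nu^\alpha=:I .$$

Since $na=9(q')^2nu^\alpha$, condition (6.1) holds for large $n$. Lemma 10 gives

$$\mathbb P_U(Q>n)\ge\tfrac12\exp(-7q'nu^\alpha-E)\ge\exp(-e^{Cn}),$$

because $\ln u$ is linear in $n$. This proves part 1.

#### 6.2.3 General potentials

Take $U=V_0$, and set

$$\Lambda:=4(q')^2,\qquad y:=(144\Lambda n^s)^{1/(1+s-\alpha)} .$$

Then $y\ge n$, and $y^\alpha$ is a constant multiple of $n^\theta$.

Divide $(y/2,y)$ into $3n$ equal intervals. Let $\phi_i$ be the symmetric tent function on $J_i$ with height $H:=12\Lambda y^{\alpha-1}$. Its integral is $a:=\Lambda y^\alpha/n$.

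Every sum of these tents satisfies $(*)$ with $\delta=y/(12n)$, and

$$H\delta^{-s}\le144\Lambda n^sy^{\alpha-1-s}=1 .$$

The perturbation $W:=U_\sigma-V_0$ is nondecreasing on $[0,\infty)$ and is at most $\Lambda y^\alpha$. It vanishes for $|x|\le y/2$, and $V_0\ge y^\alpha/8$ elsewhere. Thus $W\le8\Lambda V_0$. By Lemma 12, $U$ and all $U_\sigma$ belong to $\mathcal V(\alpha,s,K_1)$.

For large $n$, we may take $I=2y^\alpha$. Since $na=4(q')^2y^\alpha$ and $n\le y^\alpha$, condition (6.1) holds. Therefore

$$\mathbb P_{V_0}(Q>n)\ge\tfrac12\exp(-2q'y^\alpha-E)\ge\exp(-Cn^\theta).$$

This proves part 2. ∎

### 6.3 Proof of Proposition 7

Write $\underline t:=h\lfloor t/h\rfloor$. For a path $z$, let $S(z):=\int_0^T\|z_t-z_{\underline t}\|^2\,dt$.

**Lemma 11.** *If the diffusion starts from $\mu_0\le e^R\pi$, then for $0\le\eta\le1/(8h^2)$,*

$$\ln\mathbb E\,e^{\eta S(z)}\le8\eta\,(dhT+h^2R).$$

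**Proof.** First let $z$ be stationary. The reversed path $\hat z_t:=z_{T-t}$ has the same law as $z$. It therefore solves (1.1) with some Brownian motion $\hat B$. Set $B'_t:=\hat B_{T-t}-\hat B_T$, which is also a Brownian motion on $[0,T]$.

Subtracting the equations for $z$ and $\hat z$ over corresponding time intervals cancels the drift:

$$z_t-z_v=\frac{(B_t-B_v)+(B'_t-B'_v)}{\sqrt2}.$$

Hence $S(z)\le S(B)+S(B')$. Let $\eta_0:=1/(8h^2)$. The Cauchy–Schwarz inequality, the independence of Brownian increments, and Jensen's inequality in time give

$$\mathbb E\,e^{\eta_0S(z)}\le\mathbb E\,e^{2\eta_0S(B)}\le\bigl(\mathbb E\,e^{2\eta_0h\|B_h\|^2}\bigr)^N=2^{dN/2}.$$

Starting from $\mu_0$ multiplies this bound by at most $e^R$. Jensen's inequality then gives $\ln\mathbb E\,e^{\eta S(z)}\le(\eta/\eta_0)(R+dN)$, which is the claim. ∎

Now let

$$D:=\int_0^T\|\nabla V(z_t)-\nabla V(z_{\underline t})\|^2\,dt .$$

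Since $x^{2s}\le\ell^{2s}+\ell^{2s-2}x^2$ for $x\ge0$, we have $D\le L^2\ell^{2s}T+L^2\ell^{2s-2}S(z)$. By (4.1), Lemma 11 applies with $\eta=p^2L^2\ell^{2s-2}$ and gives

$$\ln\mathbb E\,e^{p^2D}\le9p^2L^2\ell^{2s}T. \tag{6.2}$$

Define the martingale

$$Y_t:=2^{-1/2}\int_0^t\langle\nabla V(z_v)-\nabla V(z_{\underline v}),dB_v\rangle,$$

whose quadratic variation at time $T$ is $D/2$. Novikov's condition follows from (6.2). By Girsanov's theorem, $F:=\exp(Y_T-D/4)$ is the density of the interpolated LMC path with respect to the diffusion path.

For any real $k$, the exponential $\exp(2kY_T-k^2D)$ has expectation at most one. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,F^k\le\bigl(\mathbb E\,e^{(k^2-k/2)D}\bigr)^{1/2}.$$

Both $k=p$ and $k=1-p$ satisfy $k^2-k/2\le p^2$. These two moments give the two divergences between the path laws. By data processing and (6.2),

$$\overline{\mathcal R}_p(\mu_T,\pi_T)\le\frac{9p^2}{2(p-1)}\,L^2\ell^{2s}T\le9pL^2\ell^{2s}T .\qquad∎$$

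### 6.4 Proof of Theorem 4

The parameters (3.2) satisfy $\ell\le1$, $dh\le\ell^2/2$ and $h^2R/T\le\ell^4/4$. They also satisfy

$$6qLh\le3qL\ell^2\le3qL\ell^{2s}\,\ell^{1-s}\le\ell^{1-s}.$$

Thus (4.1) holds with $p=2q$, and $\overline{\mathcal R}_{2q}(\mu_T,\pi_T)\le\varepsilon/2$. By (2.2), applied in both directions, it suffices to prove that $\overline{\mathcal R}_{2q}(\pi_T,\pi)\le3\varepsilon$.

**Log-Sobolev case.** Let $t:=\frac12C_{\mathsf{LSI}}\ln(4q)$. Hypercontractivity and its reverse form [BGL01, MOS13] state that, for $f\ge0$,

$$\|P_tf\|_{2q}\le\|f\|_2,\qquad\|P_tf\|_{1-2q}\ge\|f\|_{1/2}.$$

Apply these to $f=u_{T-t}$. The first gives $\mathcal R_{2q}(\pi_T\|\pi)\le\mathcal R_2(\pi_{T-t}\|\pi)$. The second gives

$$\mathcal R_{2q}(\pi\|\pi_T)=-\ln\|u_T\|_{1-2q}\le-\ln\|u_{T-t}\|_{1/2}\le\mathcal R_2(\pi_{T-t}\|\pi).$$

The last step is the monotonicity of Rényi divergence between the orders $1/2$ and $2$. Finally, [VW19, Theorem 3] gives

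$$\mathcal R_2(\pi_{T-t}\|\pi)\le e^{-(T-t)/C_{\mathsf{LSI}}}R\le\varepsilon .$$

**Two-sided initialization.** By Proposition 1, $|u_T-1|\le\varepsilon$ outside a set of mass at most $2e^{-r}$. Since $u_T\le e^R$ and $r=12qb$,

$$\int u_T^{2q}\,d\pi\le(1+\varepsilon)^{2q}+2e^{2qR-r}\le e^{2q\varepsilon}+2\varepsilon .$$

Hence

$$\mathcal R_{2q}(\pi_T\|\pi)\le2\varepsilon. \tag{6.3}$$

This step did not use the reverse assumption on $\mu_0$.

For the reverse direction, data processing gives $\int u_T^{2-4q}\,d\pi\le e^{4qR}$. Using the Cauchy–Schwarz inequality on the exceptional set,

$$\int u_T^{1-2q}\,d\pi\le(1-\varepsilon)^{1-2q}+\sqrt2\,e^{2qR-r/2}\le e^{2(2q-1)\varepsilon}+2\varepsilon .$$

Thus $\mathcal R_{2q}(\pi\|\pi_T)\le3\varepsilon$. ∎

### 6.5 Proof of Theorem 5

**Estimates at one scale.** Fix $j\ge0$ and write $\lambda:=2^j$. Given $J=j$, the step size is $h_j=\lambda^\gamma h$. By (3.3), the horizon $T_j$ lies in $[\lambda^\beta T_*,2\lambda^\beta T_*]$. Let $\mu^{(j)}$ be the output law given $J=j$, and put $\rho_j:=d\mu^{(j)}/d\pi$.

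Take $\ell_j:=\lambda^{(1-\beta)/(2s)}\ell$. By (3.3), the ratio $h_j/\ell_j^{1-s}$ does not depend on $j$. Moreover,

$$dh_j+h_j^2R/T_j\le\lambda^{2\gamma}\ell^2\le\ell_j^2 .$$

So (4.1) holds at every scale with $p=2q$, and Proposition 7 gives

$$\overline{\mathcal R}_{2q}(\mu^{(j)},\pi_{T_j})\le18qL^2\ell_j^{2s}T_j\le\lambda\varepsilon. \tag{6.4}$$

Next, $T_j\ge\lambda^\beta T_*\ge2\tau(\lambda r,\varepsilon)$. By Proposition 1, the set $G_j:=\{u_{T_j}\ge1-\varepsilon\}$ satisfies

$$\pi(G_j^c)\le2e^{-\lambda r}. \tag{6.5}$$

For $1<p\le2q$, the bound (6.4) and the inequality $(1-\varepsilon)^{-1}\le e^{2\varepsilon}$ give

$$\int_{G_j}\rho_j^{1-p}\,d\pi=\int_{G_j}u_{T_j}^{-p}\Bigl(\frac{\pi_{T_j}}{\mu^{(j)}}\Bigr)^{p-1}d\pi_{T_j}\le e^{3p\lambda\varepsilon}. \tag{6.6}$$

The output has density $\rho=\sum_jw_j\rho_j$ relative to $\pi$. We also have $\sum_{j\ge1}w_j\le\sum_{j\ge1}\varepsilon^{2^j}\le\varepsilon$.

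**Forward divergence.** By (2.2), (6.3) and (6.4), we have $\|\rho_0\|_q\le e^{4\varepsilon}$. For $j\ge1$, the bound $\pi_{T_j}\le e^R\pi$ and (6.4) give $\|\rho_j\|_q\le e^{R+\lambda\varepsilon}$. By the definition of $b$, it follows that $w_j\|\rho_j\|_q\le\varepsilon^\lambda$.

Minkowski's inequality now yields $\|\rho\|_q\le e^{4\varepsilon}+\varepsilon$. Therefore $\mathcal R_q(\mu\|\pi)=q'\ln\|\rho\|_q\le10\varepsilon$.

**Reverse divergence.** By (6.5), the sets $G_0$ and $G_j\setminus G_{j-1}$ for $j\ge1$ cover $\pi$-almost every point. On the $j$-th of these sets we use $\rho\ge w_j\rho_j$.

For $j=0$, we have $w_0\ge1-\varepsilon$, so (6.6) with $p=q$ gives

$$\int_{G_0}\rho^{1-q}\,d\pi\le e^{5q\varepsilon}. \tag{6.7}$$

For $j\ge1$, apply the Cauchy–Schwarz inequality, then (6.5) and (6.6) with $p=2q-1$:

$$\int_{G_j\setminus G_{j-1}}\rho^{1-q}\,d\pi\le w_j^{1-q}\,\pi(G_{j-1}^c)^{1/2}\,e^{3q\lambda\varepsilon}\le\sqrt2\exp\bigl(\lambda\{qb-r/4+3q\varepsilon\}\bigr).$$

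Since $r=12qb$ and $3\varepsilon\le b$, the right side is at most $\sqrt2\,w_j$. Summing over $j$ gives $\int\rho^{1-q}\,d\pi\le e^{5q\varepsilon}+2\varepsilon$. Hence $\mathcal R_q(\pi\|\mu)\le12\varepsilon$.

**Query count.** If $\alpha=1+s$, then $Q=N$ by definition. Otherwise, $Q>2tN$ implies $2^J>t^\theta\ge1$. The weights $w_j$ with $2^j>t^\theta$ sum to at most $2\exp(-bt^\theta)$. ∎

### 6.6 Proof of Theorem 6

**An envelope for the target.** Normalize $V(0)=0$. Let $Z:=\int e^{-V}$, and let $v_d$ be the volume of the unit ball. We have $V\ge0$ everywhere and $V\le L$ on the unit ball. Also $\pi\{\|x\|\le2\mathfrak m\}\ge1/2$. Therefore

$$e^{-L}v_d\le Z\le2\,(2\mathfrak m)^dv_d. \tag{6.8}$$

Borell's lemma [Bor74], applied to the ball of radius $3\mathfrak m$, gives $\pi\{\|x\|>3\mathfrak mt\}\le2^{-t/2}$ for $t\ge1$. It follows that $\pi\{\|x\|\ge t\}\le2e^{-t/(9\mathfrak m)}$ for all real $t$.

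By (Hölder), $V\le V(x)+L$ on at least half of the unit ball around any point $x$. Thus

$$\tfrac12v_d\,e^{-L-V(x)}\le Z\,\pi\{\|\cdot\|\ge\|x\|-1\}.$$

Combining these estimates gives

$$V(x)\ge\frac{\|x\|}{9\mathfrak m}-\Gamma,\qquad\Gamma:=L+d\ln(2\mathfrak m)+\ln9. \tag{6.9}$$

Let $\nu\propto e^{-\|x\|/(9\mathfrak m)}$. Its normalizing constant is $Z_\nu=d!\,(9\mathfrak m)^dv_d$, so (6.8) gives $\ln(Z_\nu/Z)\le L+d\ln(9d\mathfrak m)$.

**Estimating the potential along a ray.** Set $\delta:=1/(8q)$. For a point $x$, the function $\psi(t):=\langle\nabla V(tx),x\rangle$ is nonnegative and nondecreasing on $[0,1]$, and its integral is $V(x)$. Define

$$t_k:=1-(1+\delta)^{-k},\qquad n:=\bigl\lceil2\delta^{-1}\ln\{L(1+\|x\|)^2\}\bigr\rceil,$$

$$\widehat V(x):=\sum_{k=1}^n(t_k-t_{k-1})\,\psi(t_k)+(1-t_n)\,\psi(1).$$

Computing $\widehat V(x)$ takes $n+1$ gradient queries. It is an upper Riemann sum, so $\widehat V\ge V$.

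Since $t_k-t_{k-1}=(1+\delta)(t_{k+1}-t_k)$, the $k$-th summand is at most $(1+\delta)\int_{t_k}^{t_{k+1}}\psi$. The final term is at most $(1+\delta)^{-n}L\|x\|^{1+s}\le1$. Hence

$$V\le\widehat V\le(1+\delta)V+1. \tag{6.10}$$

**The algorithm.** Draw $Y\sim\nu$ and return it with probability

$$\exp\{\|Y\|/(9\mathfrak m)-\Gamma-\widehat V(Y)\}.$$

This is at most one, by (6.9) and (6.10). Otherwise, return a uniform point of the unit ball. The output density satisfies

$$\frac{e^{-\Gamma-\widehat V}}{Z_\nu}\le\mu_0\le\frac{e^{-\Gamma-\widehat V}}{Z_\nu}+\frac{\mathbf 1_{\{\|x\|\le1\}}}{v_d}.$$

By (6.9), $Z\le e^\Gamma Z_\nu$. The upper bound and (6.8) then give $\mu_0/\pi\le1+2e^L(2\mathfrak m)^d$.

The lower bound gives $\pi/\mu_0\le e^{\Gamma+1+\delta V}Z_\nu/Z$. We have $(4q-1)\delta\le1/2$, and (6.9) gives $\mathbb E_\pi e^{V/2}\le e^{\Gamma/2}2^dZ_\nu/Z$. Together these show that $\mathcal R_{4q}(\pi\|\mu_0)=O(L+d\ln(2d\mathfrak m))$.

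Finally, $\|Y\|/(9\mathfrak m)$ has the Gamma law with shape $d$. A Chernoff bound gives

$$\mathbb P\{\|Y\|>18\mathfrak m\,(d+e^t)\}\le\exp(-e^t).$$

Substituting this into the definition of $n$ proves the bound on $Q$. ∎

**Remark (scope of the impossibility).** In the setting of Theorem 6, both restrictions in Corollary 3 are necessary.

- If function values are available, take $\widehat V(Y)=V(Y)-V(0)$. The initialization then costs two evaluations, and Theorem 4(2) gives two-sided accuracy on a fixed budget.
- Each direction alone is attainable on a fixed gradient budget. The forward direction is the result of [CEL+21]. For the reverse direction, enlarge $R$ so that $\pi\le e^R\nu$. Run LMC to time $T_*$ from the uniform law on the unit ball, and replace the output by a draw from $\nu$ with probability $\varepsilon$. The estimates (6.5) and (6.7) give
$$\int\rho^{1-q}\,d\pi\le e^{5q\varepsilon}+2e^{-r}(e^R/\varepsilon)^{q-1}\le e^{5q\varepsilon}+2\varepsilon .$$

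## 7 Conclusion

Under the assumptions of [CEL+21], a fixed number of gradient queries can give two-sided Rényi accuracy exactly on the boundary $\alpha=1+s$. Away from that boundary, the query count must be unbounded. We have determined its optimal tail, both with and without convexity.

Two questions remain open.

- Our bounds match in their dependence on $n$. The optimal dependence of the constants on $d$, $q$ and $\varepsilon$ is not settled here.
- Corollary 3 rules out one route to privacy, namely two-sided approximation of the Gibbs law on a fixed gradient budget. It does not rule out samplers whose privacy is proved by other means. The cost of that weaker goal under (LOI) is unknown to us.

## Appendix: The functional inequality for the hard targets

We use the following criterion, due to Barthe and Roberto [BR03] for $\alpha\in(1,2)$ and to Muckenhoupt [Muc72] for $\alpha=1$. Let $\pi$ be an even positive density on $\mathbb R$, let $m(x):=\pi([x,\infty))$, and let $\omega:=2-2/\alpha$. Then (LOI) holds with a constant at most $C_\alpha\sup_{x>0}\Phi(x)$, where

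$$\Phi(x):=m(x)\,\ln^\omega\Bigl(1+\frac1{2m(x)}\Bigr)\int_0^x\frac1\pi .$$

**Lemma 12.** *Let $\alpha\in[1,2)$ and $V=\overline V+W$, where both summands are even. Assume that:*

- *$V=V_0$ on $[0,1]$;*
- *$\overline V$ is convex, with $\overline V(0)=0$ and $\overline V'\ge g_0$ on $[0,\infty)$;*
- *$W$ is nondecreasing on $[0,\infty)$, with $0\le W\le A\overline V$.*

*Then $Z:=\int e^{-V}$ lies in $[1,4]$, and $\pi$ satisfies (LOI) of order $\alpha$ with constant $4C_\alpha(3+A)$.*

**Proof.** The bounds on $Z$ follow from $V\ge V_0$, with equality on $[-1,1]$.

The map $m\mapsto m\ln^\omega(1+1/(2m))$ is nondecreasing, since $\omega\in[0,1]$. For $x\le1$, this gives $\Phi(x)\le\frac12Ze^{1/2}\le4$.

Fix $x\ge1$ and set $k:=\overline V(x)/x$. By the convexity of $\overline V$ and the monotonicity of $W$,

$$V(y)-V(x)\ge k(y-x)\ \text{ for }y\ge x,\qquad V(x)-V(y)\ge k(x-y)\ \text{ for }0\le y\le x .$$

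Therefore $m(x)\le e^{-V(x)}/(Zk)$ and $\int_0^x1/\pi\le Ze^{V(x)}/k$. Using $Z\le4$, $k\le\overline V(x)$ and $V\le(1+A)\overline V$, we obtain

$$\Phi(x)\le k^{-2}\ln^\omega\bigl(1+2\overline V(x)\,e^{(1+A)\overline V(x)}\bigr)\le(3+A)\,x^2\,\overline V(x)^{-2/\alpha}.$$

Since $\overline V(x)\ge x^\alpha/2$, the right side is at most $4(3+A)$. ∎

## References

- [Bak59] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
- [BGL01] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.
- [Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- [BR03] F. Barthe, C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 2003.
- [CCRZ26] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
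- [CdDP+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- [CEL+21] S. Chewi, M. A. Erdogdu, M. Li, R. Shen, M. S. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
- [GT20] A. Ganesh, K. Talwar. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. *NeurIPS*, 2020.
- [GYH+26] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- [Hes95] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- [LO00] R. Latała, K. Oleszkiewicz. Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis*, 2000.
- [LZ88] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
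- [MFH+23] A. Mousavi-Hosseini, T. Farghly, Y. He, K. Balasubramanian, M. A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. *COLT*, 2023.
- [Mir17] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.
- [MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
- [Muc72] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 1972.
- [Nov88] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- [RG15] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- [VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
- [ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
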